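# Tight Lyapunov synthesis of first-order methods with a prescribed dependency structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-space representation of a first-order method, the feedthrough matrix records which oracle calls within an iteration wait for which. We determine the best linear rate that a given dependency structure permits. We consider i) sums of $m$ convex functions whose strong convexity parameters have a positive sum and of which at most one is nonsmooth, ii) one gradient or proximal evaluation of each function per iteration, and iii) an arbitrary partial order on these evaluations. The optimal rate is the feasibility threshold of a linear matrix inequality of order $2m$. Every rate above the threshold is achieved by an explicit method with a quadratic Lyapunov inequality, and in infinite dimension no span-based method that respects the order goes below it. For smooth components with a common condition number, we find which dependencies help. Any single dependency improves on the triple momentum rate. If all evaluations are proximal, dependencies improve on the Peaceman–Rachford rate exactly when some connected group of components carries more than half of the total curvature. In this proximal case, we also express the ill-conditioned limit of the rate through a semidefinite invariant of the order.

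**Keywords.** First-order methods, operator splitting, Lyapunov functions, algorithm synthesis, lower complexity bounds, semidefinite programming

## 1 Introduction

Upadhyaya, Banert, Taylor and Giselsson [14] write a first-order method for minimizing $f_1+\dots+f_m$ as a linear system $(A,B,C,D)$ in feedback with the subdifferentials $\partial f_j$. For a given method, they decide by semidefinite programming whether a quadratic Lyapunov inequality exists. Their matrix $D$ is lower triangular, and an entry below its diagonal makes one evaluation wait for another. Such waiting costs parallelism or communication. We ask what it buys: *what is the best linear rate of any method with a given dependency structure?*

Theorem 1 answers this for every partial order, every choice of gradient and proximal oracles, and all function classes satisfying Assumption 1. For a fixed rate, the joint search for a method and its Lyapunov function reduces to one linear matrix inequality. If the inequality is infeasible, its dual solution yields a problem that is hard for all span-based methods respecting the order. The Lyapunov inequalities of [14] therefore lose nothing as a design tool.

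The theorem is applied in two ways, both for smooth components with a common condition number. First, we characterize the orders that improve on two classical rates (Theorem 2). For instance, with proximal evaluations of identically weighted components, letting half of them run in sequence, independently of the rest, gains nothing over running all in parallel. Adding one more component to the sequence gives a strict gain. Second, we compute the ill-conditioned limit of the optimal proximal rate for every order (Theorem 3). In that limit, dependencies can at most double the convergence exponent.

For one smooth function, the optimal rate is attained by the triple momentum method [16] and matched by the lower bound of Drori and Taylor [7]. Both extend to an additional nonsmooth term [15]. For two proximal evaluations, Peaceman–Rachford rates are optimized in [5, 9]. Convex synthesis is available for a single oracle [13], building on the control viewpoint of [11]. The closest work for several oracles is by Miller, Scherer, Jakob and Iannelli [12]. They prescribe the sparsity of $D$ and also allow network dynamics, which we do not, and they design methods by local search or by alternating between semidefinite programs. Splitting methods adapted to a graph are designed within particular families in [2, 4]. Lower bounds for finite sums, distributed methods and oracle dependency graphs appear in [1, 17, 18], and they determine complexities up to constant factors at best. We know of no earlier exact rate for a general dependency structure.

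Several ingredients are borrowed. Reading step sizes off the multipliers of orthogonality constraints is the idea of [6]. Our hard functions adapt the zero-chain constructions of [7, 10]. Our method combines a triangular implicit step and a linear correction, in the spirit of [8], with momentum as in [16].

Section 2 describes the problems and methods. Section 3 contains the main result, Section 4 its applications, and Section 5 its proof. Section 6 concludes.

### 1.1 Preliminaries

Let $\mathcal H$ be a real Hilbert space. A matrix $M$ acts on tuples of vectors as $M\otimes\mathrm{Id}$, and we omit the identity. For $0\le\sigma<\beta\le+\infty$, the class $\mathcal F_{\sigma,\beta}$ consists of the proper, lower semicontinuous, $\sigma$-strongly convex functions that are $\beta$-smooth if $\beta<+\infty$.

Let $c=1/(\beta-\sigma)$, with $c=0$ if $\beta=+\infty$. By the duality between smoothness and strong convexity [3, Theorem 18.15], the relation
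$$\big(f-\tfrac\sigma2\|\cdot\|^2\big)^*=h^*+\tfrac c2\|\cdot\|^2$$
is a bijection between $f\in\mathcal F_{\sigma,\beta}$ and $h\in\mathcal F_{0,\infty}$. We give a pair $(y,u)$ the coordinates
$$p=u-\sigma y,\qquad q=y-cp.$$
Then $u\in\partial f(y)$ if and only if $p\in\partial h(q)$, in which case $f(y)=h(q)+\frac c2\|p\|^2+\frac\sigma2\|y\|^2$.

A gradient evaluation ($\gamma=0$) or proximal evaluation ($\gamma>0$) finds $(y,u)$ in the graph of $\partial f$ with a prescribed value of
$$y+\gamma u=(1+\gamma\sigma)(q+tp),\qquad t=c+\frac{\gamma}{1+\gamma\sigma}.\tag{1}$$
Both therefore amount to prescribing $q+tp$.

## 2 Problem class and algorithm representation

### 2.1 Problem class

We minimize $\sum_{j=1}^mf_j$, where $f_j\in\mathcal F_{\sigma_j,\beta_j}$. The components in $I_{\rm prox}\subseteq[\![1,m]\!]$ are accessed by proximal evaluations, and the others by gradient evaluations.

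**Assumption 1:** We have $\mu=\sum_j\sigma_j>0$. At most one index has $\beta_j=+\infty$, and such an index belongs to $I_{\rm prox}$.

There is then a unique minimizer $y_\star$, and there are unique $u_\star^{(j)}\in\partial f_j(y_\star)$ that sum to zero. Define $c_j$ and $h_j$ as in Section 1.1, and let
$$G=\operatorname{diag}(c_1,\dots,c_m)+\frac1\mu\mathbf 1\mathbf 1^\top,\qquad
\bar t_j=\begin{cases}c_j+1/\sigma_j,&j\in I_{\rm prox},\\ c_j,&j\notin I_{\rm prox},\end{cases}$$
where $1/0=+\infty$. Assumption 1 gives $G\succ0$ and $\bar t_j>0$. Pairs $(y^{(j)},u^{(j)})$ satisfy $y^{(1)}=\dots=y^{(m)}$ and $\sum_ju^{(j)}=0$ if and only if their coordinates satisfy $q=-Gp$. The common point is then $-\mathbf 1^\top p/\mu$.

### 2.2 Algorithm representation

The algorithms of [14] have the form
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad u_k^{(j)}\in\partial f_j(y_k^{(j)}),\tag{2}$$
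with $x_k\in\mathcal H^n$. The *fixed-point encoding property* means that every solution comes from a fixed point, and that every fixed point has equal points $y^{(j)}$ and $\sum_ju^{(j)}=0$.

The Lyapunov functions of [14] are sums of a quadratic form in $(x_k-x_\star,u_k,u_\star)$ and a linear form in the differences $f_j(y_k^{(j)})-f_j(y_\star)$. By a *quadratic Lyapunov inequality with factor $\rho$*, we mean such a function $V_k$ for which, on all trajectories of all problems in the class,
$$V_{k+1}\le\rho V_k\quad\text{and}\quad V_k\ge\|\hat y_{k+1}-y_\star\|^2,$$
where $\hat y_{k+1}$ is a fixed linear combination of the entries of $x_{k+1}$. As in [14], rates refer to squared distances.

### 2.3 Dependency structures

Fix a strict partial order $\prec$ on $[\![1,m]\!]$, numbered so that $i\prec j$ implies $i<j$. The relation $i\prec j$ allows evaluation $j$ to use the result of evaluation $i$ from the same iteration. Everything from earlier iterations is available to all evaluations. The empty order $\varnothing$ describes parallel methods, and a total order describes sequential methods.

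**Definition 1:** Algorithm (2) is *compatible* with $(\prec,I_{\rm prox})$ if $[D]_{j,i}=0$ unless $i\preceq j$, if $[D]_{j,j}<0$ for $j\in I_{\rm prox}$, and if $[D]_{j,j}=0$ for $j\notin I_{\rm prox}$.

The lower bound applies to a larger class.

**Definition 2:** A *span-based method* starts with $\mathcal S_0=\{0\}$. In iteration $k$, it evaluates each $f_j$ once. It chooses $\gamma\ge0$, with $\gamma=0$ if $j\notin I_{\rm prox}$ and $\gamma>0$ if $\beta_j=+\infty$. It prescribes $y+\gamma u$ to be any point in the span of $\mathcal S_k$ and the vectors $y_k^{(i)},u_k^{(i)}$ with $i\prec j$, and it receives $(y_k^{(j)},u_k^{(j)})$. The span of $\mathcal S_k$ and all these answers is $\mathcal S_{k+1}$.

Step sizes and coefficients may vary with $k$ and may even depend on the problem. Every compatible algorithm (2) started at $x_0=0$ is span-based.

## 3 Main result

For $\rho\in\,]0,1[$, write $\delta=1-\rho$. Consider the following conditions on $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)\succeq0$ and $\Gamma\in\mathbb R^{m\times m}$:
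$$\begin{gathered}
\begin{bmatrix}\Lambda G+G\Lambda&\Gamma+\delta G\Lambda\\ \Gamma^\top+\delta\Lambda G&\Gamma+\Gamma^\top\end{bmatrix}\succ0,\\
[\Gamma]_{j,i}=0\ \text{ unless }i\preceq j,\qquad \delta^2c_j\lambda_j\le[\Gamma]_{j,j}\le\bar t_j\lambda_j .
\end{gathered}\tag{3}$$
The last upper bound is omitted if $\bar t_j=+\infty$. Note that (3) forces $\lambda_j>0$.

**Theorem 1:** Suppose that Assumption 1 holds. There is $\rho_\star\in[0,1[$ such that (3) is feasible for $\rho\in\,]0,1[$ if and only if $\rho>\rho_\star$. Moreover:

(i) If $\rho_\star<\rho<1$, there is a compatible algorithm (2) with $n=2m$ that has the fixed-point encoding property and a quadratic Lyapunov inequality with factor $\rho$. It satisfies $\|y_k^{(j)}-y_\star\|^2=O(\rho^k)$ for every problem in the class, every $x_0$ and every $j$.

(ii) If $0<\rho\le\rho_\star$, there is a problem in the class, with $\mathcal H=\ell^2$ and $y_\star\ne0$, on which every span-based method satisfies
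$$\|y-y_\star\|^2\ge\rho^k\|y_\star\|^2\qquad\text{for all }k\ge0\text{ and }y\in\mathcal S_k .$$

The proof is in Section 5. The optimal rate $\rho_\star$ can thus be computed by bisection.

### 3.1 The method

Take a solution of (3). Since $\delta^2c_j<\bar t_j$, a small perturbation makes the bounds on $[\Gamma]_{j,j}$ strict. Let
$$T=(\delta\Lambda)^{-1}\Gamma,\qquad K=(\Lambda G+G\Lambda)^{-1}(\Gamma+\delta G\Lambda),\qquad\tau_j=[T]_{j,j}.$$
Then $\delta c_j<\tau_j<\bar t_j/\delta$. We can therefore choose $\gamma_j$, positive for $j\in I_{\rm prox}$ and zero otherwise, such that the corresponding $t_j$ in (1) lies in $[\delta\tau_j,\tau_j/\delta]$. Put
$$\eta_j=\max\{\tau_j/t_j-1,0\},\qquad\eta_j'=\max\{t_j/\tau_j-1,0\}.$$
These numbers lie in $[0,\rho/\delta]$, at least one of them is zero, and $\tau_j(1+\eta_j')=t_j(1+\eta_j)$.

The method is
$$\begin{aligned}
\hat q_k^{(j)}&=q_k^{(j)}+\eta_j\big(q_k^{(j)}-q_{k-1}^{(j)}\big),&
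\hat p_k^{(j)}&=p_k^{(j)}+\eta_j'\big(p_k^{(j)}-p_{k-1}^{(j)}\big),\\
\hat q_k&=-Gz_k-T(\hat p_k-z_k),&
z_{k+1}&=z_k+K(\hat p_k-z_k),
\end{aligned}\tag{4}$$
where $p_k^{(j)}\in\partial h_j(q_k^{(j)})$. Its state consists of $z_k\in\mathcal H^m$ and one more vector for each $j$, namely $q_{k-1}^{(j)}$ if $\eta'_j=0$ and $p_{k-1}^{(j)}$ otherwise.

Row $j$ of the equation for $\hat q_k$ prescribes $q_k^{(j)}+t_jp_k^{(j)}$ in terms of the state and the results of the evaluations $i\prec j$. By (1), solving it takes one evaluation of $f_j$ with step size $\gamma_j$. Since $\prec$ is transitive, recursive substitution writes (4) as a compatible algorithm (2).

### 3.2 Infeasibility certificates

The first condition in (3) says that the following quadratic form in $(p,w)$ is positive definite:
$$\mathcal M(p,w)=\rho\langle p,\Lambda Gp\rangle+\langle p-w,\ \delta\Lambda Gp-\Gamma w\rangle.\tag{5}$$
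With $q=-Gp$, it can be written as
$$\mathcal M(p,w)=-\sum_j\Big(\lambda_j\langle p_j-\delta w_j,q_j\rangle+\sum_i[\Gamma]_{j,i}\langle p_j-w_j,w_i\rangle\Big).\tag{6}$$

**Definition 3:** A *certificate at $\rho$* is a family $p_1,\dots,p_m,w_1,\dots,w_m$ of vectors in a Euclidean space, not all zero, such that, with $q=-Gp$:

- **C1.** $\langle p_j-w_j,w_i\rangle=0$ whenever $i\prec j$.
- **C2.** $\langle p_j-\delta w_j,q_j\rangle+\nu\langle p_j-w_j,w_j\rangle\ge0$ for each $j$ and each finite $\nu\in[\delta^2c_j,\bar t_j]$.

**Proposition 1:** Condition (3) is infeasible if and only if a certificate at $\rho$ exists. The certificate can be taken in $\mathbb R^{2m}$.

*Proof.* If (3) holds, then (6) gives $\mathcal M\le0$ on any certificate, which contradicts positive definiteness.

Conversely, let $(\Lambda,\Gamma)$ range over the convex cone defined by $\Lambda\succeq0$ and the second line of (3). If (3) is infeasible, the matrices of the forms $\mathcal M$ miss the open cone of positive definite matrices. By separation, some nonzero $X\succeq0$ has a nonpositive inner product with all of them. Write $X$ as the Gram matrix of $(p,w)$, so that (6) is nonpositive throughout the cone. The free off-diagonal entries of $\Gamma$ give C1. Taking $\lambda_j=1$, $[\Gamma]_{j,j}=\nu$ and all other entries zero gives C2. ∎

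Together with Theorem 1, this shows that a certificate at $\rho$ exists exactly when $\rho\le\rho_\star$.

## 4 The value of a dependency

This section concerns components with a common condition number and arbitrary weights.

**Assumption 2:** We have $\sigma_j=\pi_j$ and $\beta_j=\kappa\pi_j$, where $1<\kappa<+\infty$, $\pi_j>0$ and $\sum_j\pi_j=1$.

Then $c_j=1/((\kappa-1)\pi_j)$, and $\bar t_j=\kappa c_j$ for $j\in I_{\rm prox}$. For a family $(a_j)$, write $\bar a=\sum_j\pi_ja_j$. Substitute
$$(p_j,w_j)=\sqrt{\kappa-1}\,\pi_j(a_j,b_j).$$
Condition C1 becomes $\langle a_j-b_j,b_i\rangle=0$ for $i\prec j$. After rescaling $\nu$ by $c_j$, condition C2 becomes
$$\varphi_j(\nu):=\nu\langle a_j-b_j,b_j\rangle-\langle a_j-\delta b_j,\ a_j+(\kappa-1)\bar a\rangle\ge0.\tag{7}$$
It is required for $\nu\in[\delta^2,\kappa]$ if $j\in I_{\rm prox}$, and for $\nu\in[\delta^2,1]$ otherwise.

### 4.1 Which dependencies help

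A *cluster* is a connected component of the graph that joins comparable indices. Its weight is the sum of its $\pi_j$.

**Theorem 2:** Suppose that Assumption 2 holds.

(i) We have $\rho_\star\le(1-1/\sqrt\kappa)^2$, with equality if and only if $\prec$ is empty and $I_{\rm prox}=\emptyset$.

(ii) If $I_{\rm prox}=[\![1,m]\!]$, then $\rho_\star\le\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$, with equality if and only if every cluster has weight at most $1/2$.

The two bounds are the triple momentum rate [16] and the Peaceman–Rachford rate [9]. The content of the theorem is the description of the equality cases.

*Proof.* Let $r=\sqrt\rho$, $\Lambda=I$ and $\Gamma=\chi\operatorname{diag}(c_j)$ with $\chi>0$. Then
$$\mathcal M=-\sum_j\pi_j\varphi_j(\chi)=\mathcal M_\kappa(\bar a,\bar b)+\sum_j\pi_j\mathcal M_1(a_j-\bar a,b_j-\bar b),$$
where
$$\mathcal M_\omega(a,b)=\omega\|a\|^2-(\delta\omega+\chi)\langle a,b\rangle+\chi\|b\|^2.$$
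The form $\mathcal M_\omega$ is positive definite if $(1-r)^2<\chi/\omega<(1+r)^2$. It equals $\omega\|a-(1\pm r)b\|^2$ if $\chi/\omega=(1\pm r)^2$.

(i) Take $\chi=1$. Then (3) holds for $r>1-1/\sqrt\kappa$, which proves the bound. At $r=1-1/\sqrt\kappa$, the form $\mathcal M$ is positive semidefinite, so any certificate lies in its kernel. This means that $b_j=Z_0$ and $a_j=(1-r)Z_0$ for all $j$, with $Z_0\ne0$. For these vectors,
$$\langle a_j-b_j,b_i\rangle=-r\|Z_0\|^2,\qquad\varphi_j(\nu)=r(1-\nu)\|Z_0\|^2.$$
Thus C1 holds exactly when $\prec$ is empty, and C2 holds exactly when $I_{\rm prox}=\emptyset$.

(ii) Let $r_0=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and take
$$\chi=(1+r_0)^2=\kappa(1-r_0)^2\in\,]1,\kappa[.$$
Then (3) holds for $r>r_0$. At $r=r_0$, any certificate again lies in the kernel of $\mathcal M$, and it has $\varphi_j(\chi)=0$ for all $j$. The kernel consists of the families
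$$b_j=Z_0+Z_j,\qquad a_j=(1-r)Z_0+(1+r)Z_j,\qquad\sum_{j=1}^m\pi_jZ_j=0.$$
Substitution in (7) gives
$$\varphi_j(\nu)=r(\nu-\chi)\big(\|Z_j\|^2-\|Z_0\|^2\big)-\frac{4\chi r^2}{\delta}\langle Z_0,Z_j\rangle.$$
As $\chi$ is interior to $[\delta^2,\kappa]$, condition C2 is equivalent to $\langle Z_0,Z_j\rangle=0$ and $\|Z_j\|=\|Z_0\|$ for all $j$. Given these equalities,
$$\langle a_j-b_j,b_i\rangle=-\tfrac r2\|Z_i-Z_j\|^2.$$
Hence C1 says that $Z_j$ is constant on each cluster.

A certificate therefore exists if and only if the clusters can be assigned unit vectors whose weighted sum is zero. By the polygon inequality, this is possible exactly when no cluster has weight above $1/2$. ∎

### 4.2 The ill-conditioned limit

Call vectors $e,v_1,\dots,v_m$ in a Euclidean space *admissible* if
$$\|e\|=1\qquad\text{and}\qquad\langle e-v_j,v_i\rangle=0\quad\text{whenever }i\preceq j.$$
Equivalently, $v_j=\Pi_je$ for orthogonal projections $\Pi_j$ whose ranges increase along $\prec$. Indeed, one can let $\Pi_j$ project onto $\operatorname{span}\{v_i:i\preceq j\}$. Put $\theta_j=\langle v_j,e\rangle$ and $\tilde v_j=v_j-\theta_je$, so that $\|\tilde v_j\|^2=\theta_j(1-\theta_j)$. Define
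$$\vartheta(\prec)=\max_{\text{admissible}}\ \sum_j\pi_j\Big\|\tilde v_j-\sum_i\pi_i\tilde v_i\Big\|^2.$$
The objective equals $\operatorname{Var}_\pi(v)-\operatorname{Var}_\pi(\theta)$, which is a concave quadratic function of the Gram matrix. The admissible Gram matrices form a compact set defined by linear and semidefinite constraints. Thus $\vartheta$ is the value of a semidefinite program that depends only on the weighted order.

**Proposition 2:** Let $m\ge2$.

(i) We have $\vartheta(\varnothing)=\hat\pi(1-\hat\pi)$, where $\hat\pi=\max\{1/2,\pi_1,\dots,\pi_m\}$.

(ii) For a total order, $\vartheta=\big(1-\sum_j\pi_j^3\big)/12$.

(iii) Every order satisfies $\vartheta(\varnothing)/4\le\vartheta(\prec)\le\vartheta(\varnothing)$. The first inequality is an equality only for a total order with $m=2$.

(iv) If a cluster has weight above $1/2$, then $\vartheta$ does not depend on the order among the remaining indices.

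*Proof.* (i) For the empty order, the $\tilde v_j$ are arbitrary vectors of norm at most $1/2$ orthogonal to $e$. Their variance is at most $1/4$, and a closed polygon attains this value when $\hat\pi=1/2$.

If $\hat\pi=\pi_l>1/2$, bound the variance by the mean squared distance to $(2\pi_l-1)\tilde v_l$. This gives
$$\pi_l(1-\pi_l)^2+(1-\pi_l)\pi_l^2=\pi_l(1-\pi_l).$$
Equality holds when $\|\tilde v_l\|=1/2$ and $\tilde v_j=-\tilde v_l$ for all $j\neq l$.

(ii) For $i<j$, we have $\theta_i\le\theta_j$ and
$$\|\tilde v_i-\tilde v_j\|^2=(\theta_j-\theta_i)-(\theta_j-\theta_i)^2.$$
Every nondecreasing $\theta$ in $[0,1]^m$ occurs, as indicator functions of intervals in $L^2[0,1]$ show. With $x_j=\sum_{i<j}\pi_i+\pi_j/2$, the objective equals
$$2\operatorname{Cov}_\pi(\theta,x)-\operatorname{Var}_\pi(\theta).$$
Its maximum, attained at $\theta=x$, is $\operatorname{Var}_\pi(x)=(1-\sum_j\pi_j^3)/12$.

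(iii) Adding relations cannot increase $\vartheta$, and every order extends to a total one. It remains to compare (i) and (ii), that is, to show
$$\sum_j\pi_j^3\le\hat\pi^3+(1-\hat\pi)^3.$$
If $\hat\pi=1/2$, then $\sum_j\pi_j^3\le\max_j\pi_j^2\le1/4$. Otherwise, the inequality follows from superadditivity of the cube. In both cases, equality requires $m=2$.

(iv) Let the cluster $J$ have weight $\alpha\in\,]1/2,1[$, and let $S=\sum_{j\in J}\pi_j\tilde v_j$. Whatever the order outside $J$, the objective is at most
$$\Phi=\sum_{j\in J}\pi_j\theta_j(1-\theta_j)+\frac{1-\alpha}4-\max\Big\{\|S\|-\frac{1-\alpha}2,\,0\Big\}^2.$$
Maximize $\Phi$ over the admissible vectors indexed by $J$.

We may assume $\|S\|\ge(1-\alpha)/2$. Otherwise, move the Gram matrix linearly towards the one with all $v_j$ equal and $\theta_j=1/2$, which has $\|S\|=\alpha/2$. Stop when $\|S\|=(1-\alpha)/2$. By concavity of $\theta(1-\theta)$, this does not decrease $\Phi$.

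Now set $v_j=e/2-S/(2\|S\|)$ for all $j\notin J$. This choice is admissible for every order outside $J$, and it makes the objective equal to $\Phi$. ∎

**Theorem 3:** Suppose that Assumption 2 holds, $m\ge2$ and $I_{\rm prox}=[\![1,m]\!]$. For a fixed order and fixed weights,
$$\lim_{\kappa\to\infty}\sqrt\kappa\,\big(1-\sqrt{\rho_\star}\big)=\frac1{\sqrt{\vartheta(\prec)}}.$$

*Proof.* Fix $s>0$, and let $\varepsilon=(\kappa-1)^{-1/2}$ and $\rho=(1-s\varepsilon)^2$. Then $\delta/\varepsilon\to2s$. With $y=-\bar a/\varepsilon$, condition (7) reads
$$\varphi_j(\nu)=\frac{\langle a_j,y\rangle}\varepsilon-\frac\delta\varepsilon\langle b_j,y\rangle-\langle a_j-\delta b_j,a_j\rangle+\nu\langle a_j-b_j,b_j\rangle\ge0.\tag{8}$$
It suffices to show that, for all large $\kappa$, certificates exist if $s\sqrt\vartheta>1$ and do not exist if $s\sqrt\vartheta<1$.

First, let $s\sqrt\vartheta>1$. Take optimal admissible vectors $v_j=\Pi_je$, and set
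$$a_j^0=-\frac{\tilde v_j-\sum_i\pi_i\tilde v_i}{\sqrt\vartheta}.$$
These vectors are orthogonal to $e$ and have mean zero. Moreover,
$$\sum_j\pi_j\big(\|a_j^0\|^2+2s\langle\Pi_ja_j^0,e\rangle\big)=1-2s\sqrt\vartheta<-1.$$
We can thus choose numbers $\alpha_j>\|a_j^0\|^2+2s\langle\Pi_ja_j^0,e\rangle$ with $\sum_j\pi_j\alpha_j=-1$. Put
$$a_j=a_j^0+\varepsilon\alpha_je,\qquad b_j=\Pi_ja_j.$$
Then $y=e$, and $\langle a_j-b_j,b_i\rangle=0$ for $i\preceq j$. Hence C1 holds and $\varphi_j$ does not depend on $\nu$. Its limit is $\alpha_j-\|a_j^0\|^2-2s\langle\Pi_ja_j^0,e\rangle>0$, so we have a certificate for all large $\kappa$.

Second, suppose that certificates in $\mathbb R^{2m}$ exist along a sequence $\kappa\to\infty$. Normalize them by
$$\|y\|^2+\sum_j\pi_j\big(\|a_j\|^2+\|b_j\|^2\big)=1.$$
The numbers $\alpha_j=\langle a_j,y\rangle/\varepsilon$ are bounded below, by (8) with $\nu=1$. Their weighted sum is $-\|y\|^2$, so they are bounded.

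Pass to a convergent subsequence and keep the same notation for the limits. These satisfy C1, $\bar a=0$, $\langle a_j,y\rangle=0$, and
$$\alpha_j-\|a_j\|^2-2s\langle b_j,y\rangle+\nu\langle a_j-b_j,b_j\rangle\ge0\qquad\text{for all }\nu>0.$$
Letting $\nu\to\infty$ gives $\langle a_j-b_j,b_j\rangle\ge0$. Letting $\nu\to0$ and summing gives
$$\|y\|^2+\sum_j\pi_j\|a_j\|^2\le-2s\sum_j\pi_j\langle b_j,y\rangle.\tag{9}$$
If $y=0$, these inequalities force $a=0$ and then $b=0$, contrary to the normalization. Hence $y\ne0$.

Let $\Pi_j^-$ and $\Pi_j^+$ project onto $\operatorname{span}\{b_i:i\prec j\}$ and $\operatorname{span}\{b_i:i\preceq j\}$, respectively. By C1, we have $b_j=\Pi_j^-a_j+\zeta$, where $\zeta=b_j-\Pi_j^-b_j$. Moreover,
$$\langle a_j,\zeta\rangle-\|\zeta\|^2=\langle a_j-b_j,b_j\rangle\ge0.$$
Therefore $b_j$ lies on the segment between $\Pi_j^-a_j$ and $\Pi_j^+a_j$. Choose $\Pi_j\in\{\Pi_j^-,\Pi_j^+\}$ with $\langle\Pi_ja_j,y\rangle\le\langle b_j,y\rangle$.

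The ranges of the $\Pi_j$ increase along $\prec$, so $e=y/\|y\|$ and $v_j=\Pi_je$ are admissible. Since $\bar a=0$ and $a_j\perp e$, the right-hand side of (9) is at most
$$-2s\|y\|\sum_j\pi_j\Big\langle a_j,\tilde v_j-\sum_i\pi_i\tilde v_i\Big\rangle\le s\sqrt\vartheta\Big(\|y\|^2+\sum_j\pi_j\|a_j\|^2\Big).$$
Thus $s\sqrt\vartheta\ge1$. ∎

By Proposition 2, the limiting exponent of any order is at most twice that of the best parallel method. The factor two occurs only for two components evaluated in sequence. Once one cluster holds a majority of the weight, dependencies outside it have no effect on the limit.

## 5 Proof of Theorem 1

We show that feasibility of (3) gives the conclusion of (i), and that infeasibility gives the conclusion of (ii). The threshold property then follows.

### 5.1 Feasibility gives a Lyapunov inequality

Consider method (4), and put $w_k=\hat p_k-z_k$.

At a fixed point, $\hat q=q$, $\hat p=p$ and $Kw=0$. The symmetric part of $\Gamma+\delta G\Lambda$ is positive definite by (3), so $K$ is invertible. Hence $z=p$ and $q=-Gp$. Conversely, the coordinates $(q_\star,p_\star)$ of a solution give a fixed point with $z=p_\star$. This proves the fixed-point encoding property.

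Let $E(p)=\langle p,\Lambda Gp\rangle$, which is positive definite. Completing the square in (5) gives
$$\mathcal M(p,w)=E(p-Kw)+\langle w,Sw\rangle$$
for a matrix $S\succ0$. Evaluate this at $p=p_\star-z_k$ and $w=w_k$. By (4),
$$p-w=p_\star-\hat p_k,\qquad \delta\Lambda Gp-\Gamma w=-\delta\Lambda(q_\star-\hat q_k).$$
Therefore
$$E(p_\star-z_{k+1})+\langle w_k,Sw_k\rangle=\rho E(p_\star-z_k)-\delta\sum_j\lambda_j\big\langle\hat p_k^{(j)}-p_\star^{(j)},\hat q_k^{(j)}-q_\star^{(j)}\big\rangle.\tag{10}$$

Fix $j$ and drop it from the notation. Define the nonnegative quantities
$$\begin{aligned}
\Delta_k^+&=h(q_k)-h(q_\star)-\langle p_\star,q_k-q_\star\rangle,\\
\Delta_k^-&=h(q_\star)-h(q_k)-\langle p_k,q_\star-q_k\rangle.
\end{aligned}$$
Their sum is $\langle p_k-p_\star,q_k-q_\star\rangle$. For $k\ge1$, the subgradient inequalities between $q_k$ and $q_{k-1}$ give
$$\begin{aligned}
\langle p_k-p_\star,q_k-q_{k-1}\rangle&\ge\Delta_k^+-\Delta_{k-1}^+,\\
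\langle p_k-p_{k-1},q_k-q_\star\rangle&\ge\Delta_k^--\Delta_{k-1}^-.
\end{aligned}$$
Let $\Delta=\Delta^+$ if $\eta'=0$, and $\Delta=\Delta^-$ otherwise. With $\bar\eta=\eta+\eta'\le\rho/\delta$, we obtain
$$\langle\hat p_k-p_\star,\hat q_k-q_\star\rangle\ge(1+\bar\eta)\Delta_k-\bar\eta\Delta_{k-1}\ge(1+\bar\eta)(\Delta_k-\rho\Delta_{k-1}).$$

Restore the index $j$ and define
$$V_k=E(p_\star-z_{k+1})+\delta\sum_j\lambda_j(1+\bar\eta_j)\Delta_k^{(j)}.$$
Then (10) gives
$$V_k+\langle w_k,Sw_k\rangle\le\rho V_{k-1}\qquad(k\ge1).$$

This function has the form required in Section 2.2. Indeed, for each component,
$$\Delta_k^+=f(y_k)-f(y_\star)-\langle u_\star,y_k-y_\star\rangle-\tfrac\sigma2\|y_k-y_\star\|^2-\tfrac c2\|p_k-p_\star\|^2,$$
and all the vector differences that occur are linear in $(x_k-x_\star,u_k-u_\star)$. After scaling, $V_k\ge\|\hat y_{k+1}-y_\star\|^2$ with $\hat y_{k+1}=-\mathbf 1^\top z_{k+1}/\mu$.

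Finally, $z_k-p_\star$ and $w_k$ are $O(\rho^{k/2})$, and hence so are $\hat p_k-p_\star$ and $\hat q_k-q_\star$. For each component,
$$q_k-q_\star=\frac{\hat q_k-q_\star}{1+\eta}+\frac\eta{1+\eta}(q_{k-1}-q_\star),\qquad\frac\eta{1+\eta}\le\rho<\sqrt\rho.$$
Thus $q_k-q_\star=O(\rho^{k/2})$. The same argument applies to $p_k$, and so the estimate holds for $y_k=q_k+cp_k$. ∎

### 5.2 Infeasibility gives a hard problem

Let $\mathcal H=\ell^2(\mathbb N_0;\mathbb R^{2m})$, and call the entries of its elements *blocks*. For $a,\hat a\in\mathbb R^{2m}$, define
$$\begin{aligned}
a^\infty&=(a,\rho^{1/2}a,\rho a,\dots),\\
a^{[k]}&=(a,\dots,\rho^{(k-1)/2}a,\ \rho^{k/2}\hat a,\ 0,\dots).
\end{aligned}$$
Let $\mathcal K(a,\hat a)$ be the closed convex hull of $\{a^{[k]}:k\ge0\}$. It is bounded and contains $a^\infty$.

**Lemma 1:** Let $a,\hat a,b\in\mathbb R^{2m}$ and $s>0$. Put $g=\langle a-\delta\hat a,b\rangle$, and suppose that
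$$g\ge0\qquad\text{and}\qquad g+s\langle a-\hat a,\hat a\rangle\ge0.$$
Let $v\in\mathcal H$ vanish after block $k$, and let its block $k$ be orthogonal to $a-\hat a$. Then the minimizer of
$$x\mapsto\tfrac s2\|x\|^2+\langle b^\infty-v,x\rangle$$
over $\mathcal K(a,\hat a)$ lies in $\operatorname{conv}\{a^{[0]},\dots,a^{[k]}\}$.

*Proof.* Let $x$ be the minimizer over the smaller hull, and let $\nabla=sx+b^\infty-v$. Then $\langle\nabla,a^{[l]}-x\rangle\ge0$ for $l\le k$. It suffices to show that $\langle\nabla,a^{[l]}-a^{[k]}\rangle\ge0$ for $l>k$.

A geometric sum gives $\langle a^\infty-a^{[k]},b^\infty\rangle=\rho^kg/\delta$. Hence
$$\langle a^{[l]}-a^{[k]},b^\infty\rangle=(\rho^k-\rho^l)g/\delta\ge\rho^kg.$$
The vector $a^{[l]}-a^{[k]}$ vanishes before block $k$ and equals $\rho^{k/2}(a-\hat a)$ there. It is therefore orthogonal to $v$. The vector $x$ vanishes after block $k$ and equals $\alpha\rho^{k/2}\hat a$ there, for some $\alpha\in[0,1]$. Consequently,
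$$\langle\nabla,a^{[l]}-a^{[k]}\rangle\ge\rho^k\big(g+\alpha s\langle a-\hat a,\hat a\rangle\big)\ge0.\qquad∎$$

Suppose that (3) is infeasible, and take a certificate in $\mathbb R^{2m}$. Write
$$d_j=p_j-w_j,\qquad g_j=\langle p_j-\delta w_j,q_j\rangle,\qquad W_j=\operatorname{span}\{w_i:i\prec j\}.$$
By C1, $d_j\perp W_j$. We construct functions $h_j$ with $p_j^\infty\in\partial h_j(q_j^\infty)$ and the following property.

> **(Z)** Let $t>0$ be finite, with $c_j\le t\le\bar t_j$. Let $v$ vanish after block $k$, and let its block $k$ lie in $W_j$. If $p\in\partial h_j(q)$ and $q+tp=v$, then $p$ and $q$ vanish after block $k$, and their blocks $k$ lie in $W_j+\mathbb Rw_j$.

*Case $g_j\ge0$.* Set
$$h_j(q)=\sup\{\langle x,q-q_j^\infty\rangle:x\in\mathcal K(p_j,w_j)\}.$$
Then $p_j^\infty\in\partial h_j(q_j^\infty)$. The vector $p$ in (Z) minimizes $\frac t2\|x\|^2+\langle q_j^\infty-v,x\rangle$ over $\mathcal K(p_j,w_j)$. By C2 with $\nu=t$, Lemma 1 applies with $(a,\hat a,b,s)=(p_j,w_j,q_j,t)$. This proves (Z).

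*Case $g_j<0$.* Here we exchange the roles of $p$ and $q$. Condition C2 gives
$$g_j+\delta^2c_j\langle d_j,w_j\rangle\ge0,$$
so $c_j>0$ and $\langle d_j,w_j\rangle>0$. Let $\Pi$ project onto $W_j$, and put $\zeta=w_j-\Pi w_j$. Then $\langle d_j,\zeta\rangle=\langle d_j,w_j\rangle>0$, so $\zeta\ne0$. Define
$$\theta=\max\Big\{\delta c_j,\,-\frac{\langle q_j,\zeta\rangle}{\|\zeta\|^2}\Big\},\qquad\hat q=\Pi q_j-\theta\zeta,\qquad d'=q_j-\hat q.$$
We have $\hat q\in W_j+\mathbb Rw_j$ and $d'\perp W_j$. Also, $\langle d',\zeta\rangle\ge0$, with equality unless $\theta=\delta c_j$. Hence
$$\langle d',\hat q\rangle=-\theta\langle d',\zeta\rangle=-\delta c_j\langle d',\zeta\rangle\le0.$$
Using $p_j-\Pi p_j=d_j+\zeta$, we find
$$g':=\langle q_j-\delta\hat q,p_j\rangle=g_j+\delta\theta\langle d_j,w_j\rangle+\delta\langle d',\zeta\rangle.$$
It follows that
$$g'+\langle d',\hat q\rangle/c_j=g_j+\delta\theta\langle d_j,w_j\rangle\ge0.$$
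Therefore $g'+s\langle d',\hat q\rangle\ge0$ for all $s\in[0,1/c_j]$.

Let $h_j$ be $\langle p_j^\infty,\cdot\rangle$ plus the indicator function of $\mathcal K(q_j,\hat q)$. Then $p_j^\infty\in\partial h_j(q_j^\infty)$. The vector $q$ in (Z) minimizes $\frac1{2t}\|x\|^2+\langle p_j^\infty-v/t,x\rangle$ over $\mathcal K(q_j,\hat q)$. Lemma 1, with $(a,\hat a,b,s)=(q_j,\hat q,p_j,1/t)$ and $v/t$ in place of $v$, proves (Z).

Let $f_j\in\mathcal F_{\sigma_j,\beta_j}$ correspond to $h_j$. Since $q^\infty=-Gp^\infty$, the minimizer of $\sum_jf_j$ is $y_\star=y^\infty$, where $y=-\sum_jp_j/\mu$.

We check that $y\ne0$. Otherwise $q_j=-c_jp_j$, and C2 with $\nu=\delta c_j$ reads
$$-c_j\big(\rho\|p_j\|^2+\delta\|d_j\|^2\big)\ge0.$$
Thus $p_j=w_j=0$ whenever $c_j>0$. At most one index has $c_j=0$, and for it $y=0$ forces $p_j=0$. Condition C2 with a positive $\nu$ then gives $w_j=0$. The certificate would be zero, which is a contradiction.

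Now run any span-based method, and suppose that the vectors in $\mathcal S_k$ vanish from block $k$ on. Transitivity gives $W_i+\mathbb Rw_i\subseteq W_j$ for $i\prec j$. By (1), property (Z) and induction on $j$, query $j$ of iteration $k$ satisfies the hypothesis of (Z), and its answer satisfies the conclusion. Thus the vectors in $\mathcal S_{k+1}$ vanish from block $k+1$ on.

Every $y'\in\mathcal S_k$ therefore satisfies
$$\|y'-y_\star\|^2\ge\sum_{l\ge k}\rho^l\|y\|^2=\rho^k\|y_\star\|^2.\qquad∎$$

### 5.3 The threshold

At $\delta=0$, the matrix in (3) is positive definite for $\Lambda=I$ and $\Gamma=\chi I$ with small $\chi>0$. Hence (3) is feasible for $\rho$ close to $1$. The set of feasible $\rho$ is open, because the bounds on $[\Gamma]_{j,j}$ can be made strict.

Suppose that $\rho$ is infeasible and $\rho'$ is feasible. Run the method for $\rho'$ from $x_0=0$ on the hard problem for $\rho$. Sections 5.1 and 5.2 give $\rho^k=O(\rho'^k)$, and so $\rho\le\rho'$. The feasible set is therefore an interval $]\rho_\star,1[$ with $\rho_\star<1$. This completes the proof of Theorem 1. ∎

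## 6 Conclusions

Under Assumption 1, the best linear rate of span-based methods with a given dependency structure is the threshold of a small semidefinite program. Fixed-parameter methods with quadratic Lyapunov inequalities approach that rate arbitrarily closely. For a common condition number, the dual program shows exactly which orders improve on the triple momentum and Peaceman–Rachford rates. It also gives the ill-conditioned limit for proximal evaluations.

We have not shown that $\rho_\star$ itself is always attained, or that $2m$ state vectors are needed. Our lower bound uses an infinite-dimensional space and the span condition. Dependency structures without synchronization between iterations, such as the networks of [12], are left for future work.

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

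[2] R. L. Bassett and P. Barkley. Optimal design of resolvent splitting algorithms. Preprint, 2024.

[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[4] K. Bredies, E. Chenchene and E. Naldi. Graph and distributed extensions of the Douglas–Rachford method. *SIAM J. Optim.* 34, 2024.

[5] L. Briceño-Arias and F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190, 2026.

[6] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* 184, 2020.

[7] Y. Drori and A. B. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68, 2022.

[8] P. Giselsson. Nonlinear forward-backward splitting with projection correction. *SIAM J. Optim.* 31, 2021.

[9] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* 62, 2017.

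[10] U. Jang, S. Das Gupta and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

[11] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[12] J. Miller, C. Scherer, F. Jakob and A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795, 2026.

[13] C. Scherer and C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.* 59, 2021.

[14] M. Upadhyaya, S. Banert, A. B. Taylor and P. Giselsson. Automated tight Lyapunov analysis for first-order methods. *Math. Program.*, 2025. arXiv:2302.06713.

[15] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

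[16] B. Van Scoy, R. A. Freeman and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.* 2, 2018.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[18] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
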